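# Strategic Classification Is Inapproximable Arbitrarily Close to Separability

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardt, Megiddo, Papadimitriou and Wootters showed that a nearly optimal gaming-robust classifier can be found efficiently when the cost of gaming is separable. They tested their algorithm on costs that mix a linear term with a squared Euclidean term. Their hardness result concerns a finite metric built for the reduction, and it rules out only inverse-polynomial error.

We show that no nontrivial worst-case guarantee survives the quadratic term. Fix any positive weight on that term, any number $d\ge3$ of features, and any $\varepsilon>0$. It is NP-hard to distinguish populations on which some classifier has accuracy $1-\varepsilon$ under gaming from populations on which none exceeds $1/2+\varepsilon$. The same holds for the Euclidean metric. Both thresholds are optimal, the cost function is fixed in advance, and the classifier may be any function on $\mathbb R^d$.

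The proof builds a point set on which every union of unit balls behaves, up to a small error, like a union of combinatorial rectangles. Secret sharing then hides a hard learning problem in those rectangles.

## 1 Introduction

A lender scores applicants on three numbers, such as savings, debt and reported income. Applicants who know the rule will adjust these numbers when approval is worth the expense. If adjustments are priced by a single linear form, the lender's task is easy. Hardt, Megiddo, Papadimitriou and Wootters [HMPW16] showed that a threshold on that form is as good as any classifier, and that a good threshold can be learned efficiently.

Real prices are at best roughly linear. The experiments in [HMPW16, Section 5.1] allow for this by adding a quadratic term. Taking the linear form to be the first coordinate, their cost is
$$c_\lambda(x,y)=(1-\lambda)(y_1-x_1)_+ +\lambda\|y-x\|^2. \tag{1}$$
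Their algorithm performs well on real data under this cost. One might therefore hope that some efficient algorithm retains a weakened form of their guarantee when $\lambda$ is small and there are few features. Our goal is to rule this out.

**Informal description of the model and results.** One player, Jury, publishes a classifier. The other, Contestant, moves to an accepted point whenever he can afford to. Jury wants the outcome to match Contestant's original label. We prove the following.

- For every $\lambda>0$, and already with three features, it is NP-hard for Jury to beat a constant classifier, even when almost perfect accuracy is possible.
- This holds although Jury knows the entire population and may accept any subset of the feature space.
- The accuracy thresholds and the range of $\lambda$ cannot be improved.

### 1.1 The model

We use the full-information game of [HMPW16] with $X=\mathbb R^d$. There is a cost function $c$ with $c(x,x)=0$, a distribution $\mathcal D$ on $X$, and a target $h:X\to\{-1,1\}$. Jury publishes $f:X\to\{-1,1\}$. Acceptance is worth $2$ to Contestant, so the outcome of his best response $\Delta$ is
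$$f(\Delta(x))=\max\{f(y):c(x,y)<2\}.$$

**Definition 1.1.** The *strategic maximum* is
$$\mathrm{OPT}_h(\mathcal D,c)=\max_f\ \Pr_{x\sim\mathcal D}\,[h(x)=f(\Delta(x))].$$
A *balanced population* is a finite labeled subset of $\mathbb Q^d$, half of it positive, with the uniform distribution.

### 1.2 Our contributions

**Theorem 1.2 (Informal).** *For every $\lambda>0$ and $d\ge3$, it is NP-hard to tell whether the strategic maximum under $c_\lambda$ is almost $1$ or almost $1/2$.*

The main difficulty is Jury's freedom. Under the Euclidean cost, the people who end up accepted form a union of equal balls. A reduction to a finite metric can dictate which balls are available. In $\mathbb R^d$ all of them are, including balls that cut off one individual at a time. Blocking the unwanted balls with heavily weighted negative examples would make rejecting everyone accurate, and so would spoil the threshold $1/2$. We instead arrange the population so that it blocks them by itself.

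### 1.3 Related work

The closest result is Theorem 4.1 of [HMPW16]. It gives NP-hardness for additive error $|X|^{-\eta}$ when a finite metric is part of the input. Anagnostides et al. [ACP+26] show that finding a local optimum on a finite population is PLS-hard. Brückner and Scheffer [BS11] study linear classifiers under the squared Euclidean cost. Sundaram et al. [SVXY21] prove hardness for linear classifiers when preferences or costs vary between individuals and the dimension is part of the input. None of these gives a lower bound for a fixed cost in a fixed dimension.

In geometry, Chan and Grant [CG14] prove that covering with a given family of unit balls in $\mathbb R^3$ is APX-hard. Elbassioni, Gajjala and Ray [EGR26] obtain unbounded gaps for hitting halfspaces in $\mathbb R^6$, also with supplied candidates. Unbounded gaps without supplied candidates were recently obtained for hitting lines [HL27]. These problems charge for each object used, whereas Jury's balls are free. Our rectangles resemble the dyadic families of Pach and Tardos [PT13], which have been used for $\varepsilon$-net lower bounds for three-dimensional balls [EN26]. In addition to realizing such rectangles by balls, we must show that balls can realize essentially nothing else.

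Two ingredients are borrowed. Our starting problem is a variant of Feldman's hardness result for monomials [Fel06], proved in the style of [Fei98, FGRW12]. The secret sharing is the inner-product extractor of Chor and Goldreich [CG88], used as in leakage-resilient storage [DDV10].

## 2 Nearly separable cost functions

Our main result is the following.

**Theorem 2.1.** *Fix $d\ge3$ and $0<\varepsilon<1/4$. Let $c$ be the Euclidean metric on $\mathbb R^d$, or let $c=c_\lambda$ for a fixed rational $\lambda\in(0,1]$. Given a balanced population, it is NP-hard to distinguish*
$$\mathrm{OPT}_h(\mathcal D,c)\ge1-\varepsilon\qquad\text{from}\qquad \mathrm{OPT}_h(\mathcal D,c)\le\tfrac12+\varepsilon .$$
*The reduction is deterministic, and the coordinates have logarithmically many bits.*

**Corollary 2.2.** *Suppose a randomized polynomial-time algorithm, given a balanced population with strategic maximum at least $1-\varepsilon$, returns with probability $2/3$ a classifier of payoff at least $1/2+\varepsilon$. Suppose also that $f(\Delta(x))$ can be evaluated in polynomial time from its output. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

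Indeed, running the algorithm and computing the payoff would solve the problem of Theorem 2.1 with parameter $\varepsilon/2$.

**Remark 2.3 (Optimality).** A constant classifier has payoff $1/2$. At the other end, the strategic maximum equals $1$ exactly when each positive point can reach a location that no negative point can reach. For each positive point this is a quadratic feasibility question in $d$ real variables, which is decidable in polynomial time for fixed $d$ [Col75]. Finally, $c_0$ is separable, so $\lambda=0$ is solved by [HMPW16].

**Remark 2.4 (Curvature is essential).** Suppose Jury chose a union of arbitrary halfspaces instead. A set of points can then be classified correctly if and only if none of its positives lies in the convex hull of its negatives. By Carathéodory's theorem, minimal obstructions have at most $d+2$ points. Discarding a maximal disjoint family of them gives error at most $d+2$ times the optimum. So Theorem 2.1 cannot be proved by treating balls as approximate halfspaces.

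We now put the problem in geometric form. Let $B(y,r)$ denote an open ball, and set $\beta=(1-\lambda)/(2\lambda)$ and $L=\sqrt{2/\lambda+\beta^2}$. Completing the square shows that $c_\lambda(x,y)<2$ if and only if
$$x\in B\big(y,\sqrt{2/\lambda}\big)\cap B(y+\beta e_1,L).$$
After the change of coordinates $x\mapsto-x/L$, this set is a translate of
$$\Omega=B(0,1)\cap B(\kappa e_1,\rho),\qquad \kappa^2+\rho^2=1,\quad 0\le\kappa<1, \tag{2}$$
where $\kappa=\beta/L$. The Euclidean metric gives the case $\kappa=0$ after scaling by $1/2$.

We work in these coordinates from now on. Jury's problem is to choose an arbitrary union of translates of $\Omega$ that agrees with $h$ as often as possible.

## 3 Staircase classifiers

We begin with a problem that has no geometry. A *table* is a list of examples $s\in\Sigma^K$ with labels $h=\pm1$, half of them positive. Repetitions are allowed. A *product classifier* consists of functions $\sigma_m:\Sigma\to\{0,1\}$, and it rejects $s$ when $\prod_m\sigma_m(s_m)=1$.

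The *advantage* of a classifier is its accuracy minus $1/2$. This equals $\mathbb E[-h\cdot\mathbf 1\{\text{reject}\}]$. Let $\mathrm{val}$ be the largest advantage of a product classifier.

**Proposition 3.1.** *For every $\varepsilon>0$ there is a $K$ such that, for tables with $K$ columns, it is NP-hard to distinguish $\mathrm{val}\ge1/2-\varepsilon$ from $\mathrm{val}\le\varepsilon$.*

The proof uses standard ideas and is given in Appendix A.

The balls in our construction will see more than one column at a time. To make the extra information useless, we split each symbol into two shares. Identify $\Sigma$ with a subset of a prime field $\mathbb F_q$. For $w\in\mathbb F_q^4$ and $t=(t',t'')\in\mathbb F_q^4\times\mathbb F_q$, let
$$\chi(w,t)=\langle w,t'\rangle+t''.$$
All fibers of $\chi$ have the same size. For $[-1,1]$-valued functions $f,g$, independent uniform $w,t$, and any $s\in\mathbb F_q$,
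$$\big|\,\mathbb E[f(w)g(t)\mid\chi(w,t)=s]-\mathbb Ef\cdot\mathbb Eg\,\big|\le 1/q. \tag{3}$$
To see this, expand $q\cdot\mathbf 1\{\chi=s\}$ in additive characters. Each of the $q-1$ nontrivial characters $\psi$ contributes at most $q^{-2}$, because the $q^4\times q^4$ matrix $\psi(\langle w,t'\rangle)$ has operator norm $q^2$.

A *shared example* is a row $s$ of the table together with pairs $(w_m,t_m)$ satisfying $\chi(w_m,t_m)=s_m$ for all $m$. It inherits the label of its row. We use the uniform distribution on shared examples.

**Definition 3.2.** A *staircase classifier* consists of functions
$$F_m(t_1,\dots,t_m,\ w_m,\dots,w_K)\in\{0,1\},\qquad m=1,\dots,K,$$
and it rejects when $\prod_mF_m=1$.

Thus $F_m$ sees both shares of the $m$th symbol and one share of every other symbol. In particular, every product classifier is a staircase classifier.

**Proposition 3.3.** *If $q$ is large enough in terms of $K$ and $\varepsilon$, every staircase classifier has advantage at most $\mathrm{val}+\varepsilon$ on shared examples.*

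*Proof.* We remove the shares one column at a time. For $0\le i\le K$, an *$i$-classifier* has factors
$$F_m(s_m,\ w_{i+1},\dots,w_K)\quad(m\le i),\qquad F_m(t_{i+1},\dots,t_m,\ w_m,\dots,w_K)\quad(m>i).$$
Let $V_i$ be the largest advantage of an $i$-classifier. Then $V_0$ is the best staircase advantage and $V_K=\mathrm{val}$. It suffices to show that $V_{i-1}\le V_i+\varepsilon/K$.

Take an optimal $(i-1)$-classifier, and condition on $\omega=(s_i,w_{i+1},\dots,w_K)$. Given $\omega$, the pair $(w_i,t_i)$ is uniform on $\chi^{-1}(s_i)$ and independent of the row and of $t_{i+1},\dots,t_K$.

For an arbitrary pair $(w,t)$, substitute $w$ for $w_i$ and $t$ for $t_i$ in the factors other than $F_i$, and define
$$I_\omega(w,t)=\mathbb E\Big[-h\prod_{m<i}F_m\prod_{m>i}F_m\ \Big|\ \omega\Big].$$
The first product does not involve $t$, and the second does not involve $w$. Hence $I_\omega$ is an average of functions $f(w)g(t)$ with $|f|,|g|\le1$. The same is true of every power of $I_\omega$.

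Choose a polynomial that is within $\varepsilon/(4K)$ of $u\mapsto u_+$ on $[-1,1]$. Let $C$ be the sum of the absolute values of its coefficients. Applying (3) to each power gives
$$V_{i-1}\le\mathbb E_\omega\,\mathbb E\big[I_\omega(w,t)_+\mid\chi(w,t)=s_i\big]\le\mathbb E_{w,t}\,\mathbb E_\omega\, I_\omega(w,t)_+ +\frac{\varepsilon}{2K}+\frac Cq .$$

Fix a pair $(w^*,t^*)$ that maximizes $\mathbb E_\omega I_\omega(w,t)_+$. Substitute it into the factors other than $F_i$, and replace $F_i$ by $\mathbf 1\{I_\omega(w^*,t^*)>0\}$. The result is an $i$-classifier with advantage $\mathbb E_\omega I_\omega(w^*,t^*)_+$. Taking $q\ge2KC/\varepsilon$ completes the proof. ∎

## 4 Unions of unit balls

We next build a grid on which unit balls centered near the origin express staircase classifiers and essentially nothing else.

The grid lies in a thin shell around a cylinder of radius $1$. The shares $t_1,t_2,\dots$ are successively finer digits of the angle. The shares $w_K,w_{K-1},\dots$ are successively finer digits of the height.

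For intuition, consider a ball whose boundary passes through a grid point, and whose center differs from that point in height by $H$. The ball covers a vertical run of length $H$. Along the circle, its boundary bends away from the cylinder with curvature only about $H^2$. So a ball that resolves fine digits of the angle must ignore fine digits of the height. The thickness of the shell prevents a ball from gaining much by grazing it.

Fix $d$, $K$ and an integer $P$. Constants in $O(\cdot)$ in this section may depend on these. Let $N$ be a large integer, and for $m=1,\dots,K+1$ set
$$\xi=N^{-2},\qquad G_m=\xi^{\,2\cdot 8^{m-1}},\qquad Z_m=G_{K+1}/G_m,\qquad \gamma=(G_{K+1}/\xi^3)^2 .$$
Note that $G_1=\xi^2$, $G_{m+1}=G_m^8$ and $Z_1<\dots<Z_{K+1}=1$.

A *grid point* is specified by two kinds of digits.

- Its *data* are $t_1,\dots,t_{K+1},w_1,\dots,w_K\in\{0,\dots,N-1\}$.
- Its *padding* consists of a *layer* $\ell\in\{0,\dots,P-1\}$, digits $a_1,\dots,a_K\in\{0,\dots,P-1\}$, and vectors $b_1,\dots,b_K\in\{0,\dots,P-1\}^{d-2}$.

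Let $\mathbf i$ be the first basis vector of $\mathbb R^{d-2}$. The grid point is located at $(r\cos\theta,r\sin\theta,z)$, where
$$r=1+\ell\gamma,\qquad \theta=\sum_{m=1}^{K+1}t_mG_m+\sum_{m=1}^K a_m\frac{G_{m+1}}\xi,\qquad z=\sum_{m=1}^K\big(\xi^2Z_{m+1}w_m\mathbf i+\xi Z_mb_m\big).$$

From coarse to fine, the digits of $\theta$ are $t_1,a_1,t_2,\dots,a_K,t_{K+1}$, and those of $z$ are $w_K,b_K,\dots,w_1,b_1$. Each digit's unit is at most $\xi$ times the preceding one. Therefore all digits after a given one contribute at most $\sqrt\xi$ times its unit, in each coordinate. The grid lies within $O(\xi)$ of $e_1$, and distinct grid points are at least $\gamma$ apart.

For $m\le K$, an *$m$-block* is obtained by fixing the digits of $\theta$ down to $t_m$ and the digits of $z$ down to $w_m$. The set accepted by a staircase classifier is a union of blocks.

**Proposition 4.1.** *Let $N$ be large, and move each grid point by at most $\gamma/100$.*

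*(a) For each block there is a $y$ with $\|y\|=O(\xi)$ such that $B(y,1)$ contains exactly the grid points of that block.*

*(b) Let $U$ be the set of grid points covered by any family of unit balls with centers in $B(0,1/2)$. One can assign a staircase classifier to each value of the padding so that the following holds. For every value of the data, the decision of that classifier differs from membership in $U$ for at most an $8Kd/P$ fraction of the paddings.*

*Proof.* For an unmoved grid point $x$, write $g_y(x)=\|x-y\|^2-1$. When $\|y\|\le1/2$, moving $x$ changes this by less than $\gamma/10$. So the moved point is covered if $g_y(x)\le-\gamma/10$, and uncovered if $g_y(x)\ge\gamma/10$.

Given an $m$-block, let $\theta_0$ and $z_0$ be obtained by setting all its free digits to zero. Its points satisfy
$$0\le\theta-\theta_0\le\Theta_m:=G_{m+1}/\xi^2,\qquad \|z-z_0\|\le Z_m,\qquad z\ge z_0\text{ coordinatewise}.$$

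For part (a), put $D=\xi^3Z_{m+1}$ and $\mu=G_m^2/100$. Let $v$ be the smaller root of $2v-v^2=D^2(1+\mu)$, so that $D^2/2\le v\le D^2$. Take $y=(v\cos\theta_0,\ v\sin\theta_0,\ z_0-D\mathbf i)$. Then
$$g_y(x)=(r-1)(r+1-2v)+2rv\big(1-\cos(\theta-\theta_0)\big)+\Big(\|z-z_0+D\mathbf i\|^2-D^2(1+\mu)\Big).$$
The first term lies in $[0,3P\gamma]$, and the second is nonnegative. Since $G_m\le\xi^2$, we have
$$\gamma/D^2\le G_m^{10},\qquad\Theta_m\le G_m^7,\qquad Z_m/D\le G_m^5 .$$
There are three cases.

- If $x$ is in the block, then $g_y(x)=D^2(-\mu+O(G_m^5))\le-\gamma$.
- If $x$ differs from the block in a fixed digit of $z$, then $\|z-z_0\|\ge\xi^2Z_{m+1}/2\ge3D$. Hence $g_y(x)\ge2D^2\ge\gamma$.
- Otherwise $z\ge z_0$ and $|\theta-\theta_0|\ge G_m/2$. Hence $g_y(x)\ge D^2(G_m^2/12-\mu)\ge\gamma$.

This proves (a).

For part (b), let $x^-$ denote the point obtained from $x$ by lowering its layer by one. An *$m$-cell* is the part of an $m$-block with given values of $\ell$, $a_m$ and $b_m$. Call a cell *full* if it is contained in $U$.

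A *quadrant* of an $m$-cell is specified by a coordinate $i$ and two signs. It consists of the cells in the same block and layer that are obtained by strictly changing both $a_m$ and $b_{m,i}$ in the directions of those signs. A quadrant may be empty.

**Claim 4.2.** *If $x\in U$ has layer at least $1$, then $x^-\in U$. Moreover, for some $m$, the $m$-cell of $x^-$ has a quadrant consisting of full cells.*

*Proof.* Let $y=(\eta,\zeta)\in\mathbb R^2\times\mathbb R^{d-2}$ be the center of a ball covering $x$. Then $g:=g_y(x)<\gamma/10$. Let $A$ and $B$ be the components of $\eta$ along $(\cos\theta,\sin\theta)$ and $(-\sin\theta,\cos\theta)$. We have $|A|,|B|\le1/2$, and
$$g=(r^2-1)-A(2r-A)+B^2+\|z-\zeta\|^2. \tag{4}$$

Let $H=\|z-\zeta\|_\infty<1$, attained in coordinate $i$. Let $m\ge1$ be least with $H<Z_{m+1}$. Choose the signs of $B$ and of $\zeta_i-z_i$, breaking ties arbitrarily.

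Let $x'$ be either $x^-$ or a point of the resulting quadrant. Write its coordinates as $r'=r-\gamma$, $\theta'$ and $z'$, and put $\varphi=|\theta'-\theta|\le\Theta_m$. We will show that $g_y(x')\le-\gamma/2$.

First consider $E=\|z'-\zeta\|^2-\|z-\zeta\|^2$, which is zero if $x'=x^-$. Suppose $x'$ is in the quadrant and $H\ge Z_m$. Coordinate $i$ then moves toward $\zeta_i$ by an amount in $[\xi Z_m/2,\,Z_m]$, and contributes at most $-H\xi Z_m/2$. Each other coordinate moves by at most $\xi^{3/2}Z_m$, and contributes $O(H\xi^{3/2}Z_m)$. So $E\le0$. If instead $H<Z_m$, then $m=1$ and $E=O(Z_1^2)=O(\xi^2\gamma)$. In every case $E\le O(\xi^2\gamma)$.

By the choice of the first sign,
$$g_y(x')=g-\gamma(r+r'-2A)+2r'A(1-\cos\varphi)-2r'|B|\sin\varphi+E .$$
Here $r+r'-2A\ge1$. If $A\le0$, the desired bound follows at once.

If $A>0$, then (4) gives $A\le3P\gamma+B^2+dH^2-g$. Using $2r'(1-\cos\varphi)\le2\varphi^2$, we obtain
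$$g_y(x')\le(1-2\varphi^2)g-\gamma+\big(2\varphi^2B^2-2|B|\sin\varphi\big)+6P\varphi^2\gamma+2d\varphi^2H^2+E .$$
The term in large parentheses is nonpositive. Also $\varphi\le\xi$ and $\varphi^2H^2\le\Theta_m^2Z_{m+1}^2=\xi^2\gamma$. Therefore
$$g_y(x')\le\gamma/10-\gamma+O(\xi^2\gamma)\le-\gamma/2 .\qquad∎$$

We can now define the classifiers. For a padding with $\ell\ge1$, set $F_m=0$ exactly when the $m$-cell of $x^-$ is full. Once the padding is fixed, this depends only on $t_1,\dots,t_m$ and $w_m,\dots,w_K$. For $\ell=0$, reject everything.

Fix the data and choose the padding uniformly. If the classifier accepts $x$ but $x\notin U$, then $x^-\in U$. By Claim 4.2, this can happen in at most one layer for each choice of the other digits. It therefore has probability at most $1/P$.

If the classifier rejects $x$ but $x\in U$, then either $\ell=0$, or some cell of $x^-$ is not full and yet has a quadrant of full cells. Fix $m$, $i$, the two signs, and all digits other than $(a_m,b_{m,i})$. Each diagonal of the resulting $P\times P$ array, in the direction of the signs, contains at most one such cell: of any two, the farther would be full. There are fewer than $2P$ diagonals.

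Summing over $m$, $i$ and the signs, the total probability of disagreement is at most $(2+8K(d-2))/P\le8Kd/P$. ∎

## 5 NP-hardness

Proposition 4.1 says nothing about balls that approach the grid from outside the cylinder. To deal with these, we place many copies of the grid on a small sphere. A translate of $\Omega$ that touches one copy from a wrong direction will contain an entire run of other copies, and Jury gains nothing on those.

Fix $\alpha\in(0,1/4)$ such that $\Omega$ and $B(0,1)$ coincide within distance $3\alpha$ of $e_1$. This is possible because either $\kappa=0$ or $\kappa+\rho>1$.

For a small $\tau>0$, define $P^{d-1}$ *sites* on the sphere of radius $\rho/2$ about the origin:
$$p=\Big(-\sqrt{\rho^2/4-\|v\|^2},\ v\Big),\qquad v\in\tfrac\tau P\{1,\dots,P\}^{d-1}.$$
The outward normal at $p$ is $\nu=2p/\rho=-e_1+O(\tau)$. Put $o(p)=p+\nu$. A *run* from $p$ is the set of sites strictly beyond $p$ in one of the $2(d-1)$ coordinate directions of $v$.

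**Proposition 5.1.** *For every sufficiently small $\tau$ there is a $\delta>0$ with the following properties.*

*(a) For distinct sites $p$ and $p'$, we have $\|p'-o(p)\|>1+\delta$.*

*(b) If $y+\Omega$ meets $B(p,\delta)$ and $\|y-o(p)\|\ge\alpha$, then $y+\Omega$ contains $B(p',\delta)$ for every $p'$ in some run from $p$.*

*Proof.* Part (a) holds because $p$ is the unique point of the sphere nearest to $o(p)$.

For (b), it suffices to prove the limiting statement: if $p$ lies in the closure of $y+\Omega$ and $\|y-o(p)\|\ge\alpha$, then $y+\Omega$ contains a run from $p$. Indeed, $\Omega$ is open and bounded, so counterexamples with $\delta\to0$ would have a limit point contradicting this statement.

The set $y+\Omega$ is the intersection of two balls. Consider either one, with radius $R\in\{1,\rho\}$ and center $p+n$, so that $\|n\|\le R$. Write $n=n_\nu\nu+n_T$ with $n_T\perp\nu$.

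For another site $p'=p+u$, we have $\|u\|=O(\tau)$ and $\langle u,\nu\rangle=-\|u\|^2/\rho$. So $p'$ is in the ball exactly when
$$(\|n\|^2-R^2)+\|u\|^2(1+2n_\nu/\rho)-2\langle u,n_T\rangle<0. \tag{5}$$
Along a run, $u/\|u\|$ is within $O(\tau)$ of the corresponding coordinate direction. Hence some run satisfies $\langle u,n_T\rangle\ge\|u\|\|n_T\|/d$ throughout. Call it the *preferred run* of that ball. The vectors $n_T$ of the two balls differ by $O(\tau)$, since their centers differ by $\kappa e_1$.

Suppose first that $\|n_T\|\ge\sqrt\tau$ for the unit ball. On its preferred run, and for both balls, the last term of (5) is at most $-\|u\|\sqrt\tau/d$. The middle term is $O(\tau\|u\|)$. So (5) holds for both balls.

Otherwise $\|n_T\|\le2\sqrt\tau$ for both balls. A ball with $\|n\|^2\le R^2-\sqrt\tau$ contains every site. Call any other ball *tight*. A tight ball has $n=\pm R\nu+O(\sqrt\tau)$.

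The plus sign is impossible. For the unit ball it would give $\|y-o(p)\|=O(\sqrt\tau)<\alpha$. For the second ball, when $\kappa>0$, it would put $p-y$ near $(\kappa+\rho)e_1$, which is outside the closed unit ball. When $\kappa=0$ the two balls are equal.

So a tight ball has $1+2n_\nu/\rho<0$, and (5) holds on its preferred run. Finally, two distinct balls cannot both be tight, because $p-y$ would then be near both $-e_1$ and $(\kappa-\rho)e_1$. Thus some run lies in both balls. ∎

*Proof of Theorem 2.1.* Start with a table from Proposition 3.1, and let $P=\lceil10Kd/\varepsilon\rceil$. Fix a rational $\tau$ and a $\delta$ as in Proposition 5.1. Take them small enough that $\|\nu+e_1\|<\alpha$ at every site, that $\delta<\alpha$, and that the balls $B(p,\delta)$ are disjoint. None of these constants depends on the size of the table.

Choose a prime $q\ge|\Sigma|$ of polynomial size that is large enough for Proposition 3.3. Let $N$ be at least $q^5$, at least the number of rows, and at least a sufficiently large constant.

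Encode each shared example as the data of a grid point, using $t_{K+1}$ for its row number. Include it with every padding, and give it the label of its row. For each site $p$, take a copy of this set under a rigid motion that sends $0$ to $o(p)$ and $e_1$ to $p$. The population is the union of these copies. Each copy is balanced.

Round each grid point by at most $\gamma/100$, so that it is rational in the original coordinates. Distinct points stay distinct. The rigid motions may be taken algebraic, and $1/\gamma$ is polynomial in $N$. Hence the construction takes polynomial time and uses $O(\log N)$ bits per coordinate.

For large $N$, the copy at $p$ lies in $B(p,\delta/2)$, and its centers from Proposition 4.1(a) lie in $B(o(p),\delta/2)$. If $\|y-o(p)\|<\alpha$ and $x$ is in that copy, then $x-y$ is within $3\alpha$ of $e_1$. For such $y$, the sets $y+\Omega$ and $B(y,1)$ therefore agree on the copy.

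*Completeness.* Suppose $\mathrm{val}\ge1/2-\varepsilon$. The set accepted by an optimal product classifier is a union of blocks. In each copy, Jury realizes these blocks using Proposition 4.1(a). By Proposition 5.1(a), the translates used for one copy miss all the others. Her payoff is at least $1-\varepsilon$.

*Soundness.* Suppose $\mathrm{val}\le\varepsilon$, and consider any family of translates of $\Omega$. There are three kinds of sites.

- Call $p$ *swallowed* if some translate contains $B(p,\delta)$. Jury's accuracy on that copy is exactly $1/2$.
- Suppose every translate $y+\Omega$ that meets the copy at $p$ has $\|y-o(p)\|<\alpha$. By Propositions 4.1(b) and 3.3, her accuracy on that copy is at most $1/2+2\varepsilon+8Kd/P$.
- Any remaining site is not swallowed, but has a run of swallowed sites by Proposition 5.1(b). Each line of sites contains at most one such site for each of its two directions. These sites form a fraction at most $2d/P$ of the total.

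Her payoff is therefore at most $1/2+2\varepsilon+10Kd/P\le1/2+3\varepsilon$. Replacing $\varepsilon$ by $\varepsilon/3$ completes the proof. ∎

The construction depends on features specified to inverse-polynomial precision, so it does not conflict with the good empirical performance reported in [HMPW16]. It also uses the roundness of the Euclidean ball in Claim 4.2. We leave open whether every norm is equally hard once the dimension is a large enough constant.

## A Proof of Proposition 3.1

We reduce from Label Cover. An instance is a biregular bipartite graph with sides $\mathcal U$ and $\mathcal V$, together with a map $\pi_{uv}:[R]\to[R]$ on each edge. A labeling of the vertices satisfies $uv$ if $\pi_{uv}$ sends the label of $u$ to the label of $v$. For every $\eta>0$ there is an $R$ for which it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most an $\eta$ fraction of the edges [ALM+98, Raz98, Fei98].

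Take an integer $k\ge\max\{2,2/\varepsilon\}$ and set $\eta=k^{-9}$. To generate an example, choose a uniform $v\in\mathcal V$ and independent uniform neighbors $u_1,\dots,u_k$. Form sets $S_1,\dots,S_k\subseteq[R]$, treating the elements of $[R]$ independently.

- For a positive example, put each element into exactly one uniformly chosen $S_i$.
- For a negative example, put each element into all the $S_i$ with probability $1/k$, and otherwise into none.

Let $T_i$ be $\pi_{u_iv}^{-1}(S_i)$, with each element of $[R]$ then added independently with probability $k^{-2}$. There are $K=kR$ columns, and column $(i,a)$ holds the symbol $(u_i,\mathbf 1\{a\in T_i\})$. Listing all outcomes with suitable multiplicities gives a table of polynomial size.

Suppose some labeling satisfies every edge. Accept an example when some $T_i$ contains the label of $u_i$. This is a product classifier. It accepts every positive example and at most a $2/k$ fraction of the negative ones. Hence $\mathrm{val}\ge1/2-1/k$.

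Now suppose no labeling satisfies more than an $\eta$ fraction of the edges. Fix a product classifier, and put $A_{i,u}=\{a:\sigma_{(i,a)}(u,1)=0\}$. Condition on $v,u_1,\dots,u_k$, and let $p_+$ and $p_-$ be the probabilities of rejecting a positive and a negative example. The advantage is $\frac12\mathbb E[p_--p_+]$.

If $\sigma_{(i,a)}(u_i,0)=0$ for some $(i,a)$, then rejection requires $a\in T_i$, and so $p_-\le2/k$. Otherwise, rejection occurs exactly when $T_i\cap A_{i,u_i}=\emptyset$ for all $i$. Put $B_i=\pi_{u_iv}(A_{i,u_i})$. There are three cases.

- If some $A_{i,u_i}$ has more than $k^3$ elements, then $p_-\le(1-k^{-2})^{k^3}\le2/k$.
- If the $B_i$ are pairwise disjoint, then
$$p_+=p_-=(1-1/k)^{\sum_i|B_i|}\,(1-k^{-2})^{\sum_i|A_{i,u_i}|}.$$
- Otherwise there are $i\ne j$ with $B_i\cap B_j\ne\emptyset$ and $|A_{i,u_i}|,|A_{j,u_j}|\le k^3$.

Fix $i\ne j$, and let $p$ be the probability of the last event. Label each $u$ by a random element of $A_{i,u}$. Label each $v$ by choosing a random neighbor $u'$ and applying $\pi_{u'v}$ to a random element of $A_{j,u'}$. Make all these choices independently, and use an arbitrary label when a set is empty.

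This labeling satisfies at least a $p/k^6$ fraction of the edges in expectation, so $p\le k^6\eta$. Summing over pairs, the third case has probability at most $k^8\eta=1/k$. Therefore $\mathrm{val}\le\frac12(2/k+1/k)\le\varepsilon$. ∎
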